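# Cycle Rules Suffice for Finite Query Containment under Independence Atoms and Unary Functional and Inclusion Dependencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** For independence atoms, unary functional dependencies and unary inclusion dependencies, Hannula, Kontinen and Link showed that cycle rules account for the gap between finite and unrestricted implication. Their theorem concerns consequences of the same three kinds. We ask whether finiteness has further effects that only a query can detect, and prove that it has none. A conjunctive query is contained in a union of conjunctive queries over the finite models of such constraints if and only if it is so contained over all models of their cycle closure. Finite and unrestricted containment are both NP-complete. The reduction extends to inclusion dependencies of higher arity, provided that no attribute on their right-hand sides is the left-hand side of a functional dependency of the closure. Both problems are then PSPACE-complete. This settles finite containment for the last maximal decidable class that can be defined by bounding the arities of the three kinds of dependencies.

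## 1. Introduction

A query optimizer may replace one query by another if the two agree on every database that satisfies the declared constraints. The decision problem behind such rewritings is *query containment* under dependencies. Stored databases are finite, so the relevant version is *finite containment*. The standard tool, the chase, addresses *unrestricted containment*, where infinite databases also count as counterexamples. We study the relationship between the two for three kinds of constraints.

A functional dependency (FD) $X\to Y$ says that the $X$-values of a tuple determine its $Y$-values. An inclusion dependency (IND) $X\subseteq Y$ says that every combination of values found under $X$ is also found under $Y$. An independence atom (IA) $X\perp Y$ says that every $X$-value of a relation occurs together with every $Y$-value. For instance, $\mathit{nurse}\perp\mathit{ward}$ holds in a roster in which each nurse serves on each ward. The prefixes U and 2 denote the unary and the binary subclasses.

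Johnson and Klug [10] solved unrestricted containment under INDs, and Rosati [16] proved that finite containment coincides with it. Gogacz and Marcinkowski [7] extended the coincidence to joinless rules, which include INDs and IAs with disjoint sides.

Functional dependencies break the coincidence. In a finite database, a cycle of UFDs and UINDs forces its columns to have equal size, so every dependency on the cycle can be reversed. Cosmadakis, Kanellakis and Vardi [6] showed that these *cycle rules* capture finite implication for FD+UIND. Amarilli and Benedikt [1] proved, by a much longer argument, that they also capture finite query answering for that class. Ibáñez-García, Lutz and Schneider [9] used cycle reversal for Horn description logics, where relations are at most binary.

Hannula, Kontinen and Link [8] identified a further class, UFD+UIND+IA, whose two implication problems differ and are tractable. Their outlook names query containment as a possible application. We ask the following question.

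> Do the cycle rules explain everything that finiteness adds to UFD+UIND+IA, including its effect on arbitrary conjunctive queries?

Completeness for implication does not answer this. The Armstrong relations of [8] are built to violate UFDs, UINDs and IAs, and their construction does not control which joins succeed. The theorem of [7] admits no FDs. The construction of [1] relies on the tree shape of the chase, which one IA destroys: the chase of $A\perp B$, $C\subseteq A$, $C\subseteq B$ can build the whole multiplication table of a free binary operation.

Our contributions are as follows; see also Table 1.

1. The answer is yes. For $\Sigma$ in UFD+UIND+IA, finite containment under $\Sigma$ is unrestricted containment under the cycle closure $\Sigma^c$ (Theorem 14). The consequences covered include all embedded dependencies.
2. The same holds for all *tame* sets in UFD+IND+IA. These are the sets in which no attribute on the right of a non-unary IND is the left-hand side of a UFD of $\Sigma^c$. Tameness can be tested in polynomial time, and it holds throughout both UFD+UIND+IA and IND+IA.
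3. Finite and unrestricted containment are NP-complete for UFD+UIND+IA and PSPACE-complete for tame sets (Theorem 16). The NP bound holds although the smallest counterexample can be doubly exponential.
4. Our class and that of [1] cannot be merged. Finite implication is undecidable even with a single unary IA, and with the non-unary FDs confined to another table (Theorem 18). This is a short deduction from a theorem of Kühne and Yashfe [11].

**Table 1.** Finite containment. Some of the cited results are phrased for open-world query answering.

| class | equals unrestricted containment | complexity |
|---|---|---|
| IND | yes [16] | PSPACE-complete [10, 16] |
| IND + disjoint IA | yes [7] | PSPACE-complete (Theorem 16) |
| FD+UIND | after cycle closure [1] | NP-complete [1] |
| **UFD+UIND+IA** | **after cycle closure** | **NP-complete** |
| **tame UFD+IND+IA** | **after cycle closure** | **PSPACE-complete** |
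| UFD+2IND | no | undecidable [14] |
| 2FD+UIA | no | undecidable (from [11]) |

The main idea is to give up the UFDs temporarily. We replace the cycles by auxiliary INDs that attach fixed finite structures without short cycles, and apply [7] to the resulting FD-free set. We then unfold the finite model so obtained into one that satisfies the UFDs again.

Several ingredients are borrowed. Treating strongly connected components in order goes back to [6, 9, 1]. Soundness for small queries is used as in [1]. Groups of large girth are used as in [15, 1], and partial coverings of graphs are completed as in [17].

**Organization.** Section 2 gives two examples and Section 3 fixes notation. Section 4 proves the reduction, Section 5 the complexity bounds, and Section 6 the undecidability results. Section 7 concludes.

## 2. Motivating Examples

**Example 1 (join elimination).** Consider $\mathrm{Staff}(\mathit{id},\mathit{deputy})$ and $\mathrm{Duty}(\mathit{nurse},\mathit{ward})$ with the constraints
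$$\mathit{id}\to\mathit{deputy},\qquad \mathit{id}\subseteq\mathit{deputy},\qquad \mathit{id}\subseteq\mathit{nurse},\qquad \mathit{nurse}\perp\mathit{ward}.$$
The query
$$\exists y\,\big(\mathrm{Staff}(x,y)\wedge\mathrm{Duty}(x,w)\wedge\mathrm{Duty}(y,w)\big)$$
lists the duties that a nurse shares with his or her deputy. On finite databases its last atom is redundant. The first two constraints give $\mathit{deputy}\subseteq\mathit{id}$, and the other two then put every deputy on every ward. On infinite databases the atom is needed: take $\mathrm{Staff}=\{(i,i-1):i\ge1\}$ and $\mathrm{Duty}=\{(i,w):i\geq1\}$. By Theorem 14, every finitely valid containment for this class can be derived in these two stages, first reversing cycles and then reasoning without finiteness.

**Example 2 (large counterexamples).** For $i=1,\dots,n$ take
$$A_{i-1}\subseteq B_i,\qquad A_{i-1}\subseteq C_i,\qquad B_i\perp C_i,\qquad A_i\to B_i,\qquad A_i\to C_i .$$
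The size of column $A_i$ is at least the square of the size of column $A_{i-1}$. Hence every counterexample to $\emptyset\to A_0$ has at least $2^{2^n}$ tuples. A finite counterexample exists: take the product of a column $A_0=\{1,2\}$ with blocks $A_iB_iC_i$, in which $B_i$ and $C_i$ range independently over $\{1,\dots,2^{2^{i-1}}\}$ and $A_i$ numbers the pairs.

## 3. Preliminaries

We use the conventions of [8]. A database schema consists of finitely many pairwise disjoint relation schemata, each a finite non-empty set of attributes. A database has a **non-empty** relation for each relation schema, and we identify it with its set of tuples. All attributes draw on one infinite supply of values. We write $t[X]$ and $d[X]$ for projections, $d(A)$ for the set of values under $A$, and $\operatorname{val}(d)$ for the set of all values of $d$.

A UFD has the form $A\to B$ with $A\ne B$, or $\emptyset\to B$. In an IND $A_1\dots A_n\subseteq B_1\dots B_n$, each side lists distinct attributes of one relation schema. An IA $X\perp Y$ holds if, for all tuples $t,t'$ of its relation, some tuple agrees with $t$ on $X$ and with $t'$ on $Y$. The sides may overlap; if they do not, the IA is *disjoint*. All sets of dependencies are finite.

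**Containment.** A *containment statement* is a sentence
$$\tau=\forall\bar x\,\big(\varphi(\bar x)\to\exists\bar y\,(\psi_1(\bar x,\bar y)\vee\dots\vee\psi_l(\bar x,\bar y))\big).\tag{1}$$
Here $\varphi$ is a conjunction of relational atoms in which all of $\bar x$ occur, and each $\psi_i$ is a conjunction of relational atoms and equalities. Such sentences express the containment of a conjunctive query in a union of conjunctive queries. They include FDs, INDs, IAs and all other embedded dependencies. The *unrestricted* and *finite containment problems* ask whether $\Sigma\models\tau$ and whether $\Sigma\models_{\rm fin}\tau$, respectively.

**Definition 3.** Let $\Sigma$ be a set of UFDs, INDs and IAs. As in [6, 8], the graph $G(\Sigma)$ has the attributes as its vertices. It has a *red* edge $(A,B)$ for each UFD $A\to B$, and *black* edges $(B_i,A_i)$ for each IND $A_1\dots A_n\subseteq B_1\dots B_n$. The *cycle closure* $\Sigma^c$ extends $\Sigma$ by

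- $B\to A$ for each red edge $(A,B)$ on a directed cycle, and
- $B\subseteq A$ for each black edge $(B,A)$ on a directed cycle.

Cycles may mix the colours. We call $\Sigma$ *separated* if no attribute on the right of a non-unary IND of $\Sigma$ is the left-hand side of a UFD of $\Sigma$. We call $\Sigma$ *tame* if $\Sigma^c$ is separated.

We write $X^+$ for the set of attributes reachable from $X$ by red paths, including $X$ itself. A set $X$ is *closed* if $X^+=X$.

**Lemma 4 ([6]).** *Every finite model of $\Sigma$ satisfies $\Sigma^c$.*

*Proof.* An edge $(A,B)$ of either colour gives $|d(A)|\ge|d(B)|$, so column sizes are equal along a cycle. A surjection between finite sets of equal size is injective, and an inclusion between them is an equality. ∎

**Patterns.** A *partial tuple* assigns values to a non-empty subset of a relation schema. Its attribute–value pairs are its *cells*. A *pattern* is a finite multiset of partial tuples, and its *size* is its total number of cells. The notations $F(A)$ and $\operatorname{val}(F)$ apply to patterns too.

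A pattern $F$ *lies in* $d$ if each of its members is a restriction of a tuple of $d$. For a set $K$ of values, we write $F\to_K d$ if $g(F)$ lies in $d$ for some function $g$ on values that fixes $K$ pointwise. We define
$$d\preceq^k_K d'\quad\text{iff}\quad F\to_K d'\text{ for every pattern $F$ of size at most $k$ that lies in $d$.}$$
This relation is transitive. It holds whenever a homomorphism from $d$ to $d'$ fixes $K$. It is preserved under subsets and under unions of chains on the left.

A rule $\forall\bar x\,(\alpha\to\exists\bar z\,\beta)$, with $\alpha$ a conjunction of relational atoms and $\beta$ a relational atom, is *joinless* if no variable occurs twice in $\alpha$. INDs and disjoint IAs are joinless. The following is the only deep result that our reduction uses.

**Theorem 5 (Gogacz and Marcinkowski [7, Theorem 3]).** *Let $\Theta$ be a finite set of joinless rules, $D$ a finite set of facts, and $\Psi$ a union of Boolean conjunctive queries. If some model of $\Theta$ and $D$ falsifies $\Psi$, then some finite model of $\Theta$ and $D$ does.*

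The rules in [7] have at most one existential variable. Several can be introduced one at a time through auxiliary predicates, and this keeps the rules joinless. We need the theorem in the following form.

**Lemma 6.** *Let $\Theta$ be a set of INDs and disjoint IAs, let $d\models\Theta$, let $d_1\subseteq d$ be a finite database, and let $K=\operatorname{val}(d_1)$. For every $k$ there is a finite $m\models\Theta$ with $d_1\subseteq m\preceq^k_K d$.*

*Proof.* Expand $d_1$ and $d$ by unary predicates $U_a=\{a\}$ for $a\in K$. For a pattern $F$, define a Boolean conjunctive query $Q_F$. It has a variable $x_v$ for each $v\in\operatorname{val}(F)\cup K$, the atoms $U_a(x_a)$ for $a\in K$, and one atom for each member of $F$, padded with further variables. Then $d\models Q_F$ iff $F\to_K d$.

Let $\Psi$ be the disjunction of the queries $\exists x\,(U_a(x)\wedge U_b(x))$ for $a\neq b$, and of all $Q_F$ that are false in $d$ and have $F$ of size at most $k$. Up to renaming there are finitely many disjuncts. Theorem 5 gives a finite model $m$ of $\Theta$ and the expanded $d_1$ that falsifies $\Psi$. The elements of $K$ stay distinct in $m$, so we may assume $d_1\subseteq m$. If $F$ has size at most $k$ and lies in $m$, then $m\models Q_F$. So $Q_F$ is not a disjunct of $\Psi$, and $F\to_K d$. ∎

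## 4. Reducing Finite to Unrestricted Containment

In this section we show that, for tame $\Sigma$, every model of $\Sigma^c$ can be approximated by finite models of $\Sigma$ in the sense of $\preceq^k_K$.

### 4.1 Removing constant attributes

We first trade constancy for independence, adapting a device from [8, Section 4]. Let $\Gamma$ be a set of UFDs, INDs and IAs. Call $B$ a *seed* if $\emptyset\to B\in\Gamma$, or if $B\in X^+\cap Y^+$ for some $X\perp Y\in\Gamma$. Let $Z$ consist of the seeds and all attributes reachable from them in $G(\Gamma)$. Obtain $\Gamma^\circ$ from $\Gamma$ by

- deleting the UFDs whose right-hand side is in $Z$,
- replacing each $X\perp Y$ by $(X^+\setminus Z)\perp(Y^+\setminus Z)$, with closures taken in $G(\Gamma)$, and
- adding $A\perp(R\setminus\{A\})$ for each relation schema $R$ and each $A\in R\cap Z$.

A database $d$ is *$Z$-constant* if $|d(A)|=1$ for all $A\in Z$, and $d(A)=d(B)$ for all black edges $(B,A)$ with $B\in Z$.

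**Lemma 7.**

1. *Every model of $\Gamma$ is $Z$-constant and satisfies $\Gamma^\circ$.*
2. *If $d_0$ is $Z$-constant and $d_0\subseteq d'\models\Gamma^\circ$, then there is $d\models\Gamma$ with $d_0\subseteq d\subseteq d'$.*

*Proof.* (1) A model of $\Gamma$ satisfies $X^+\perp Y^+$ for every $X\perp Y\in\Gamma$, so the seeds are constant. Constancy passes along edges, and a non-empty column included in a singleton equals it. The dependencies of $\Gamma^\circ$ follow.

(2) Let $d$ consist of the tuples of $d'$ whose values on $Z$ are those of $d_0$. For $t\in d'$, let $\hat t$ result from overwriting the values of $t$ on $Z$ by those of $d_0$. Applying the added IAs one attribute at a time shows that $\hat t\in d$.

The deleted UFDs hold in $d$ by constancy, and the others are inherited from $d'$. If $t\in d'$ witnesses the replacement of $X\perp Y$ for two tuples of $d$, then $\hat t$ witnesses $X\perp Y$ for them. Finally, let $t\in d'$ witness an IND $A_1\dots A_n\subseteq B_1\dots B_n$ for $s\in d$. If $B_i\in Z$, then $A_i\in Z$ and $t(B_i)=s(A_i)\in d_0(A_i)=d_0(B_i)$. So $\hat t$ is a witness as well. ∎

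A set $\Sigma$ is *normal* if it satisfies the following conditions.

- **(N1)** It has no UFD $\emptyset\to B$, and the sides of each IA are disjoint and closed.
- **(N2)** It is separated.
- **(N3)** Every edge of $G(\Sigma)$ on a directed cycle has a reverse edge of the same colour.

No edge leaves $Z$, so no UFD of $\Gamma^\circ$ mentions an attribute of $Z$. It follows that $\Gamma^\circ$ satisfies (N1), and that it inherits each of (N2) and (N3) from $\Gamma$. In particular, $(\Sigma^c)^\circ$ is normal whenever $\Sigma$ is tame.

### 4.2 Undoing chase steps

Let $\Sigma$ satisfy (N1). A *chase step* repairs a violation of an IND or IA of $\Sigma$ by adding one tuple. This tuple has the required values on the right-hand side of the IND, or on both sides of the IA. We call these attributes *copied*. Elsewhere it has pairwise distinct fresh values.

Fix a set $K$ of values. The following *moves* on patterns are an instance of the usual backward rewriting of queries; compare [2] and the graph construction in [8, Section 8].

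- *Merge.* Replace two members that share an attribute, and agree on all shared attributes, by their union.
- *Drop.* Remove a cell whose value is not in $K$ and occurs in no other cell. A member that becomes empty disappears.
- *Split.* For $X\perp Y\in\Sigma$, replace a member whose domain is contained in $XY$ and meets both sides by its restrictions to the two sides.
- *Pull.* For $A_1\dots A_n\subseteq B_1\dots B_n\in\Sigma$, take a member whose domain is contained in $\{B_1,\dots,B_n\}$ and rename each $B_i$ in it to $A_i$.

No move increases the size of a pattern.

**Lemma 8.**

1. *Let $d$ satisfy the INDs and IAs of $\Sigma$, and let a move turn $F$ into $F'$. If $F'\to_K d$, then $F\to_K d$.*
2. *Let a chase step turn $d$ into $d'$, and let $K\subseteq\operatorname{val}(d)$. Every pattern that lies in $d'$ can be turned by moves into a pattern that lies in $d$.*

*Proof.* (1) Let $g(F')$ lie in $d$. For a merge, split or pull, $g(F)$ lies in $d$ as well. For a drop, $g$ maps the rest of the affected member to a restriction of some $t\in d$. If nothing is left of the member, let $t$ be any tuple of its relation. Redefine $g$ on the dropped value so that it agrees with $t$.

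(2) Let $t$ be the added tuple. The members that are not restrictions of tuples of $d$ are restrictions of $t$. Merge them until their domains are pairwise disjoint. Each fresh value of $t$ now occurs at most once, and we drop those that occur. What remains of these members uses only copied attributes. If the step was for an IND, pull each of them. If it was for an IA, split those that meet both sides. ∎

Consequently, if $d^*\models\Sigma$ and $K\subseteq\operatorname{val}(d)$, then chase steps on $d$ preserve $d\preceq^k_K d^*$.

### 4.3 Closing the cycles

In this subsection and the next, $\Sigma$ is normal and $k\ge1$.

A *component* is a strongly connected component of $G(\Sigma)$. The *red class* $P(A)$ and the *black class* $\beta(A)$ are the strongly connected components of $A$ in the red and in the black subgraph. By (N3), an edge inside a component stays inside a class of its colour. In a model of $\Sigma$, all attributes of a black class have the same set of values.

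A *partial net* over a component $C$ is a finite set $e$ of partial tuples such that

- the domain of each member is a red class contained in $C$, and
- distinct members with the same domain differ on every attribute.

It is a *net* if moreover $e(A)=e(B)$ whenever $A,B\in C$ and $\beta(A)=\beta(B)$. Thus a net is a finite solution of the unary dependencies inside $C$.

We shall complete partial nets in a way that small patterns cannot detect. A pattern $T$ is *$k$-sparse over* a database or pattern $d$ if it satisfies two conditions.

- **(S1)** If $v\in T(A)$, then either $v\in d(B)$ for some $B\in\beta(A)$, or else $v\notin\operatorname{val}(d)$ and $v$ occurs in $T$ only under attributes of $\beta(A)$.
- **(S2)** The incidence graph of $T$ has no cycle of length at most $2k$.

The *incidence graph* has a vertex for each member of $T$, a vertex for each value of $T$ outside $\operatorname{val}(d)$, and a single vertex $*$ that stands for all of $\operatorname{val}(d)$. Each cell is an edge between its member and its value. Two parallel edges count as a cycle.

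We write $d+T$ for the result of padding the members of $T$ to tuples, with pairwise distinct fresh values, and adding them to $d$.

**Lemma 9.** *Let $d^*\models\Sigma$, $K\subseteq\operatorname{val}(d)$ and $d\preceq^k_K d^*$. If $T$ is $k$-sparse over $d$, then $d+T\preceq^k_K d^*$.*

*Proof.* Padding preserves (S1) and (S2), so assume that $T$ consists of tuples. Let $F$ have size at most $k$ and lie in $d+T$. Let $F_0$ consist of the members of $F$ that are restrictions of tuples of $d$. For each other member choose a tuple of $T$ that extends it, and let $T'$ be the set of chosen tuples. Then $|T'|$ plus the size of $F_0$ is at most $k$.

By (S2), the incidence graph of $T'$ is a forest. In particular, each $u\in T'$ has at most one cell $(A,v)$ with $v\in\operatorname{val}(d)$. For each such cell, use (S1) to choose $B\in\beta(A)$ with $v\in d(B)$, and add the one-cell partial tuple $(B,v)$ to $F_0$. The enlarged pattern lies in $d$ and has size at most $k$. So some $g$ that is defined on $\operatorname{val}(d)$ and fixes $K$ maps it into $d^*$.

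Root the tree that contains $*$ at $*$, and every other tree at a tuple. We extend $g$ from the roots downwards. Suppose that we reach a tuple $u$ whose parent edge is the cell $(A,v)$. Then $g(v)\in d^*(B)$ for some $B\in\beta(A)$. If the parent is $*$, this is ensured by the added partial tuple. Otherwise it follows from (S1), since the tuple above $v$ has already been mapped into $d^*$. As $d^*(A)=d^*(B)$, there is $u^*\in d^*$ with $u^*(A)=g(v)$. For a root $u$, let $u^*$ be any tuple of $d^*$ over the same relation schema.

The values of $u$ on the edges to its children are pairwise distinct and not yet assigned. We can therefore arrange $g(u)=u^*$. At the end $g(F)$ lies in $d^*$. ∎

**Lemma 10.** *For every partial net $e$ over $C$ there is a set $T$ of partial tuples, $k$-sparse over $e$, such that $e\cup T$ is a net.*

*Proof.* A *$C$-graph* is a finite bipartite multigraph of the following kind. Its red vertices are typed by the red classes of $C$, and its black vertices by the black classes. Each edge has a label $A\in C$ and joins a red vertex of type $P(A)$ to a black vertex of type $\beta(A)$. No vertex meets two edges with the same label. The graph is *full* if every vertex meets an $A$-edge for each attribute $A$ in its type.

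The partial net $e$ defines a $C$-graph $H$. Its red vertices are the members of $e$, its black vertices are the pairs $(\beta(A),v)$ with $v\in e(A)$, and its edges are the cells. The red vertices of $H$ already have all their edges. Add isolated vertices until all types have equally many vertices. For each $A$, the $A$-edges form a matching between two types, and we extend it to a perfect matching. The result is a full $C$-graph $H_1\supseteq H$.

Next we construct a non-empty full $C$-graph $L$ without cycles of length at most $2k$. Free groups are residually finite. So there is a homomorphism $\gamma$ from the free group on $C$ to a finite group $\mathbb G$ that sends no non-empty reduced word of length at most $2k$ to the identity. Let $L$ have a vertex $(S,z)$ for each type $S$ and each $z\in\mathbb G$, and an $A$-edge between $(P(A),z)$ and $(\beta(A),z\gamma(A))$. A cycle spells a reduced word $A_1A_2^{-1}A_3\cdots$ in the kernel of $\gamma$, so its length exceeds $2k$.

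Now consider each edge $xy$ of $H_1$ that is not in $H$, where $x$ is red. Take a private copy of $L$ and in it an edge $x'y'$ with the same label, where $x'$ is red. Replace $xy$ and $x'y'$ by $xy'$ and $x'y$, keeping the label. This yields a full $C$-graph $H_2\supseteq H$.

Give each black vertex outside $H$ its own fresh value, and read the red vertices outside $H$ as partial tuples. Let $T$ be the set of these partial tuples. Since $H_2$ is a full $C$-graph, $e\cup T$ is a net. Condition (S1) holds by construction.

The incidence graph of $T$ arises from $H_2$ by deleting the red vertices of $H$ and identifying the black vertices of $H$. Each of its edges lies inside a copy of $L$ or is one of the two edges that attach a copy. Hence a cycle either stays inside one copy, or crosses a copy from $x'$ to $y'$ without using the removed edge $x'y'$. In both cases its length exceeds $2k$. ∎

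We can now build a finite database in which nets are available everywhere. It need not satisfy the UFDs.

**Lemma 11.** *Let $d^*\models\Sigma$, let $d_0\subseteq d^*$ be a finite database, and let $K=\operatorname{val}(d_0)$. There is a finite model $m$ of the INDs and IAs of $\Sigma$ such that $d_0\subseteq m\preceq^k_K d^*$ and, for every component $C$:*

- **(a)** *some net over $C$ lies in $m$ and contains $d_0[P]$ for every red class $P\subseteq C$;*
- **(b)** *for every red class $P\subseteq C$ and every $w\in m[P]$, there are a net $e$ over $C$, a member $u\in e$ and a function $g$ such that $g(e)$ lies in $m$ and $g(u)=w$.*

*Proof.* The database $d_0$ satisfies the UFDs. So for each component $C$, the union of the $d_0[P]$ over the red classes $P\subseteq C$ is a partial net. Complete each of these by Lemma 10, choosing the new values fresh, and add the completions to $d_0$ one after another. By Lemma 9, the resulting finite database $d_1$ satisfies $d_1\preceq^k_K d^*$. Every database that contains $d_1$ has property (a).

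For each red class $P$, fix a partial tuple $u_P$ with domain $P$ and pairwise distinct values. Lemma 10 gives a net $e_P=\{u_P\}\cup T_P$ with $T_P$ $k$-sparse over $\{u_P\}$. A *net step* at $w\in d[P]$ replaces $d$ by $d+g(T_P)$, where $g(u_P)=w$ and $g$ maps the other values of $e_P$ injectively to fresh values. The pattern $g(T_P)$ is $k$-sparse over $d$: it has the same incidence graph as $T_P$, and (S1) carries over.

Starting from $d_1$, apply chase steps and net steps fairly. That is, every violation of an IND or IA is eventually repaired, and every $w$ receives a net step. By Lemmas 8 and 9, the union $d_\infty$ of the stages satisfies $d_\infty\preceq^k_K d^*$. It satisfies the INDs and IAs of $\Sigma$, and it has property (b) with $e=e_P$ and $u=u_P$.

This form of (b) can be expressed by INDs. For each $P$, add a relation schema $W_P$ with an attribute $[v]$ for each $v\in\operatorname{val}(e_P)$. For $u\in e_P$ with domain $\{A_1,\dots,A_j\}$, add the IND
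$$[u(A_1)]\dots[u(A_j)]\subseteq A_1\dots A_j .$$
For $u=u_P$ add its converse as well. These INDs are well formed, because no member of $e_P$ repeats a value, by (S2) and the choice of $u_P$.

Interpret $W_P$ in $d_\infty$ as the set of all functions $g$ on $\operatorname{val}(e_P)$ for which $g(e_P)$ lies in $d_\infty$. Then $W_P$ is non-empty and the new INDs hold. Extend $d_1$ by one tuple from each $W_P$. Apply Lemma 6 to the INDs and IAs of $\Sigma$ together with the new INDs, and then discard the relations $W_P$. The resulting $m$ has property (b) by the new INDs, and $d_1\subseteq m\preceq^k_K d_\infty\preceq^k_K d^*$. ∎

### 4.4 Restoring the functional dependencies

We next unfold $m$. We first fix the columns and the functions between them, one component at a time. We then admit *every* tuple that respects these functions and maps to a tuple of $m$. This maximal choice is what preserves the IAs.

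**Lemma 12.** *Let $d_0$ and $m$ be as in Lemma 11. There are a finite $d\models\Sigma$ with $d_0\subseteq d$ and a homomorphism $h$ from $d$ to $m$ that fixes $\operatorname{val}(d_0)$.*

*Proof.* Order the components so that every edge ends in the same or an earlier component. For a red class $P$, let $P^-=P^+\setminus P$. This set is closed, and by (N3) it lies in components earlier than that of $P$.

For every red class $P$ we construct a finite relation $r_P$ over $P^+$. The function $h$ is the identity on $\operatorname{val}(m)$, and we extend it whenever we introduce a fresh value. Write $V_A=r_{P(A)}(A)$. An assignment $s$ of values to a closed, possibly empty, subset $X$ of a relation schema is *admissible* if $s[P^+]\in r_P$ for all red classes $P\subseteq X$.

We maintain three conditions for every class $P$ treated so far.

- **(I1)** $d_0[P^+]\subseteq r_P$ and $h(r_P)\subseteq m[P^+]$. The members of $r_P$ are admissible, and distinct members differ on every attribute of $P$.
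- **(I2)** If $w\in m[P^+]$ and $s$ is admissible on $P^-$ with $h(s)=w[P^-]$, then some $t\in r_P$ extends $s$ and has $h(t)=w$.
- **(I3)** $V_A\subseteq V_B$ for every black edge $(B,A)$ with $B\in P$.

They yield a lifting property for closed sets $X\subseteq Y$ that lie in one relation schema and in the components treated so far.

- **(L)** If $s$ is admissible on $X$, $w\in m[Y]$ and $h(s)=w[X]$, then $s$ has an admissible extension $t$ to $Y$ with $h(t)=w$.

To prove (L), add the red classes of $Y\setminus X$ in the order of their components. When $P$ is reached, $P^-$ has already been assigned, and (I2) applies to $w[P^+]$.

**Treating a component $C$.** We build a net $f$ over $C$ such that $h(f)$ lies in $m$. Initially $f$ is the net given by (a).

Given $e,u,g$ as in (b), a *copy* of $e$ is made as follows. For each black class $\beta$, replace each value $x$ that occurs under an attribute of $\beta$ by a fresh value $x_\beta$, and put $h(x_\beta)=g(x)$. A copy is again a net, and $h$ maps it onto $g(e)$. We add copies to $f$ in two rounds.

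1. For each red class $P\subseteq C$ and each of the finitely many pairs $(w,s)$ in (I2), apply (b) to $w[P]$ and add a copy of $e$. *Reserve* the copy of $u$ for $(w,s)$.
2. Go through all black edges $(B,A)$ with $B\in C$ and $A\notin C$, and all $v\in V_A$. Suppose that $v\notin f(B)$ at that moment. We have $h(v)\in m(A)\subseteq m(B)$, so we can choose $w\in m[P(B)]$ with $w(B)=h(v)$. Apply (b) to $w$ and add a copy of $e$, but use $v$ in place of the fresh value $u(B)_{\beta(B)}$. This is consistent with $h$, because $g(u(B))=h(v)$.

Under each attribute, the values of an added copy are disjoint from those of the current $f$. In round 2 this holds because $f$ is a net, so $v\notin f(B)$ implies $v\notin f(B')$ for all $B'\in\beta(B)$. Thus $f$ remains a net.

For each red class $P\subseteq C$, let $r_P$ consist of exactly one extension to $P^+$ of each $u\in f$ with domain $P$, chosen as follows.

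- If $u\in d_0[P]$, take its extension in $d_0[P^+]$. This is unique because $d_0$ satisfies the UFDs.
- If $u$ is reserved for $(w,s)$, take $u\cup s$.
- Otherwise choose $w\in m[P^+]$ that extends $h(u)$. By (L) with $X=\emptyset$, there is an admissible $s$ on $P^-$ with $h(s)=w[P^-]$. Take $u\cup s$.

The first two cases do not overlap, since reserved members have fresh values. In each case the part on $P^-$ is admissible and the image under $h$ is in $m[P^+]$. As $f$ is a net, (I1) follows. Round 1 gives (I2). Condition (I3) holds for edges inside $C$ because $f$ is a net, and for edges that leave $C$ by round 2.

**The database.** When all components have been treated, let $d$ consist of all admissible tuples $t$ over whole relation schemata with $h(t)\in m$. Then $d$ is finite, $h$ maps it into $m$, and $d_0\subseteq d$ by (I1). By (L):

> $(\ast)$ Every admissible $s$ on a closed set $X$ with $h(s)\in m[X]$ extends to a tuple of $d$.

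We check the dependencies of $\Sigma$.

*A UFD $A\to B$.* Two tuples of $d$ that agree on $A$ restrict to the same member of $r_{P(A)}$, by (I1). So they agree on $B\in P(A)^+$.

*A UIND $A\subseteq B$.* We have $d(A)\subseteq V_A\subseteq V_B$. Applying $(\ast)$ to the members of $r_{P(B)}$ gives $V_B\subseteq d(B)$.

*An IND $A_1\dots A_n\subseteq B_1\dots B_n$ with $n\ge2$.* For $t\in d$ define $s(B_i)=t(A_i)$. By (N2), $B_i^+=\{B_i\}$, and by (I3), $s(B_i)\in V_{B_i}$. So $s$ is admissible. Since $m$ satisfies the IND, $h(s)\in m[B_1\dots B_n]$, and $(\ast)$ provides a witness.

*An IA $X\perp Y$.* For $t,t'\in d$ let $s=t[X]\cup t'[Y]$. By (N1), $s$ is well defined, and every red class in $XY$ lies in one side together with its closure. So $s$ is admissible. Since $m$ satisfies the IA, $h(s)\in m[XY]$, and $(\ast)$ provides a witness. ∎

### 4.5 The reduction

**Theorem 13.** *Let $\Sigma$ be a tame set of UFDs, INDs and IAs. Let $d^*\models\Sigma^c$, let $d_0\subseteq d^*$ be a finite database, and let $K=\operatorname{val}(d_0)$. For every $k\ge1$ there is a finite $d\models\Sigma$ with $d_0\subseteq d\preceq^k_K d^*$.*

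*Proof.* Put $\Gamma=\Sigma^c$, so that $\Gamma^\circ$ is normal. By Lemma 7(1), $d^*\models\Gamma^\circ$ and $d_0$ is $Z$-constant. Lemmas 11 and 12 give a finite $d'\models\Gamma^\circ$ with $d_0\subseteq d'\preceq^k_K m\preceq^k_K d^*$. Lemma 7(2) gives $d\models\Gamma$ with $d_0\subseteq d\subseteq d'$. ∎

**Theorem 14.** *Let $\Sigma$ be a set in UFD+UIND+IA, or more generally a tame set in UFD+IND+IA. For every containment statement $\tau$,*
$$\Sigma\models_{\rm fin}\tau\iff\Sigma^c\models\tau .$$

*Proof.* The direction from right to left is Lemma 4. Conversely, let $\tau$ be as in (1), and let $d^*\models\Sigma^c$ violate it at $\bar x=\bar a$. Choose a finite database $d_0\subseteq d^*$ that satisfies $\varphi(\bar a)$. Choose $k\geq1$ at least as large as the total arity of the relational atoms of each $\psi_i$, and let $d$ be given by Theorem 13.

We have $d\models\varphi(\bar a)$. Suppose that $d\models\psi_i(\bar a,\bar b)$ for some $i$ and $\bar b$. Then some $g$ that fixes $\bar a$ maps the relational atoms of $\psi_i(\bar a,\bar b)$ into $d^*$. Functions preserve equalities, so $d^*\models\psi_i(\bar a,g(\bar b))$, a contradiction. Hence $d$ is a finite model of $\Sigma$ that violates $\tau$. ∎

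**Corollary 15.** *Let $\Sigma$ be tame.*

1. *Given a finite set of tuples, a union of conjunctive queries has the same certain answers over its finite extensions that satisfy $\Sigma$ as over all its extensions that satisfy $\Sigma^c$.*
2. *Finite and unrestricted containment under $\Sigma$ coincide if and only if $\Sigma\models\Sigma^c$. In particular, they coincide for UFD+IA and for IND+IA.*

*Proof.* For (1), repeat the previous proof with a $d_0$ that contains the given tuples. For (2), use Theorem 14 and the fact that the members of $\Sigma^c$ are finitely implied containment statements. In the two classes named, $G(\Sigma)$ has only one colour, so the reversed edges follow by transitivity. ∎

## 5. Complexity Results

By Example 2, counterexamples are too large to search for. We bound the number of moves instead. The first part of the proof is the familiar argument that separates FDs from the chase [10, 3].

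**Theorem 16.** *The finite and the unrestricted containment problem are NP-complete for UFD+UIND+IA, and PSPACE-complete for tame sets in UFD+IND+IA. The unrestricted problem is in PSPACE for all separated sets.*

*Proof.* NP-hardness holds without constraints [5], and PSPACE-hardness holds for the implication of INDs [4]. If $\Sigma$ is tame, then both $\Sigma$ and $\Sigma^c$ are separated, and $\Sigma^c$ is computable in polynomial time. By Theorem 14, it therefore suffices to decide $\Gamma\models\tau$ for separated $\Gamma$. Let $\tau$ be as in (1).

**Reduction to the chase.** Regard the atoms of $\varphi$ as tuples, and add one tuple of distinct fresh values for each relation schema. Identify values for as long as a UFD of $\Gamma$ or $Z$-constancy is violated. This takes polynomial time. Let $d_0$ be the result, let $\bar a$ be the image of $\bar x$, and let $K=\operatorname{val}(d_0)$. Let $c$ be the union of a fair sequence of chase steps for $\Gamma^\circ$, starting from $d_0$. We claim that $\Gamma\models\tau$ iff $c$ satisfies the conclusion of $\tau$ at $\bar a$.

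By Lemma 7(1), every match of $\varphi$ in a model of $\Gamma$ factors through a homomorphism from $d_0$, and this homomorphism extends along the chase to $c$. This proves the direction from right to left.

For the other direction, we show that chase steps preserve the UFDs of $\Gamma^\circ$. Let $A\to B$ be one of them, and let the added tuple $t$ agree on $A$ with an old tuple $t'$. Then $A$ is a copied attribute. The step is not for a UIND, since there would have been no violation. It is not for a non-unary IND, by (N2). So $A$ lies in a side $X$ of an IA, and $t[X]=s[X]$ for an old tuple $s$. Since $X$ is closed, $t(B)=s(B)=t'(B)$.

Thus $c\models\Gamma^\circ$, and Lemma 7(2) gives $d\models\Gamma$ with $d_0\subseteq d\subseteq c$. If $\Gamma\models\tau$, then the conclusion holds at $\bar a$ in $d$, and hence in $c$. This proves the claim.

**The algorithm.** Guess $i$ and values $\bar b$, taken from $K$ and from $|\bar y|$ further values, such that the equalities of $\psi_i(\bar a,\bar b)$ hold. Let $F$ be the pattern of its relational atoms, and let $k$ be the size of $F$. Moves are invariant under injective renaming of the values outside $K$. So, by the two parts of Lemma 8, $c$ satisfies the conclusion iff, for some guess, moves for $\Gamma^\circ$ turn $F$ into a pattern that lies in $d_0$.

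Consider any sequence of moves from $F$. Merges and drops decrease the size, so together there are at most $k$ of them. Each lowers the number of members by at most one. Each split raises that number, which never exceeds $k$. Hence there are at most $2k$ splits.

Before, between and after these at most $3k$ moves, each of at most $k$ members undergoes its own sequence of pulls. We guess the moves other than pulls, together with the patterns before and after them. It remains to verify, for at most $k(3k+1)$ pairs of partial tuples, that pulls lead from the first to the second.

If all INDs are unary, only one-cell members can be pulled, and the test is reachability along black edges. The algorithm then runs in nondeterministic polynomial time. In general we guess the pulls one at a time, which needs polynomial space, and apply Savitch's theorem. ∎

## 6. Limits of the Reduction

We use two known undecidability results. The first is Mitchell's theorem that finite implication for UFD+2IND is undecidable [14]; see also [8, Section 6]. The second is stated in [11] for entropic representations of matroids. As noted there, these are equivalent to the representations by partitions of [13], which gives the following form.

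**Theorem 17 (Kühne and Yashfe [11, Theorem 1.2]).** *It is undecidable whether a given matroid, with ground set $E$ and rank function $\rho$, admits an integer $q\ge2$ and a finite relation $r$ over $E$ such that $|r[X]|=q^{\rho(X)}$ for all $X\subseteq E$.*

Part (1) below is a routine translation of this theorem, using a gadget for equal cardinalities that appears in Li [12]. Part (3) is in the spirit of Rosati's undecidability result for non-conflicting keys and INDs [16]. It shows why tameness must be tested on $\Sigma^c$ and not on $\Sigma$.

**Theorem 18.** *Finite implication, and hence finite containment, is undecidable for each of the following kinds of constraint sets:*

1. *sets in 2FD+UIA;*
2. *sets over two relation schemata $R$ and $S$ that consist of UINDs, FDs of arity at most two on $S$, and UFDs and a single unary IA on $R$;*
3. *separated sets in UFD+2IND.*

*Proof.* For (1) and (2), take a matroid $(E,\rho)$. We may assume that it has no loops and has rank $n\ge2$, since loops correspond to constant columns and matroids of smaller rank are representable.

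Let $S$ have an attribute $L_X$ for each non-empty $X\subseteq E$, and write $L_e$ for $L_{\{e\}}$. Let $\Phi$ consist of the FDs $L_XL_Y\to L_{X\cup Y}$, and of $L_X\to L_Y$ whenever $\rho(X\cup Y)=\rho(X)$, with trivial FDs omitted. For a finite model $d$ of $\Phi$, let $r$ be its projection to the attributes $L_e$, viewed as a relation over $E$. Then $|d(L_X)|=|r[X]|$. Conversely, a representation $r$ gives a model of $\Phi$ by putting $t[X]$ under $L_X$ for each $t\in r$.

Fix $e_0\in E$. In both cases we extend $\Phi$ so that $\emptyset\to L_{e_0}$ has a finite counterexample iff the matroid is representable.

(1) Add $L_X\perp L_e$ whenever $\rho(X\cup\{e\})>\rho(X)$. Add attributes $U$ and $U_e$ for $e\in E$. For each $e$, require that any two of $U,L_e,U_e$ are independent and determine the third.

In a finite model, the three pairwise products of these column sizes are equal. So all $L_e$ have the same size $q=|d(U)|$, and $q\ge2$ in a counterexample. Induction on $|X|$ gives $|r[X]|=q^{\rho(X)}$. Conversely, take a representation with values in $\mathbb Z_q$. Let $U$ range over $\mathbb Z_q$ independently of it, and put $U_e=U+L_e$. The atoms $L_X\perp L_e$ hold by counting.

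(2) Let $R$ have attributes $A$ and $B$, and $B_i$ and $M_i$ for $1\le i<n$. On $R$ impose
$$A\perp B,\qquad B\to B_i,\qquad M_i\to A,\qquad M_i\to B_i .$$
Add $L_e\subseteq L_{e'}$ for all $e,e'\in E$, and
$$L_{e_0}\subseteq A,\qquad L_{e_0}\subseteq B_1,\qquad M_i\subseteq B_{i+1}\ \ (i<n-1),\qquad M_{n-1}\subseteq L_E .$$

In a finite counterexample, all $L_e$ have the same size $q\ge2$. Since $|d(M_i)|\ge|d(A)|\cdot|d(B_i)|$, induction gives $|d(M_i)|\ge q^{i+1}$. Hence $|r|\ge q^n$. Every basis $J$ is a key of $r$, so $r[J]$ is the full product of its $n$ columns. The same then holds for every independent set, and $\Phi$ gives $|r[X]|=q^{\rho(X)}$.

Conversely, given a representation, let $R$ have one tuple for each $(a,b_1,\dots,b_{n-1})\in\mathbb Z_q^n$, with
$$A=a,\qquad B=(b_1,\dots,b_{n-1}),\qquad B_i=(b_1,\dots,b_i),\qquad M_i=(a,b_1,\dots,b_i).$$
Rename the values of each column of $R$ and $S$ to an initial segment of the positive integers. The two sides of each UIND have equal size, so all the UINDs hold.

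(3) Given a set in UFD+2IND, replace each UFD $A\to B$ by $M\to A$, $M\to B$ and $M\subseteq A$, with a new attribute $M$. The result is separated. Its finite models satisfy $A\to M$ by Lemma 4, and hence $A\to B$. Conversely, a model of the original set expands to a model of the new one by copying column $A$ into $M$. So the finite consequences over the old attributes are unchanged, and Mitchell's theorem applies. ∎

**Corollary 19.** *Consider a class obtained from FD+IND+IA by omitting some of the three kinds of dependencies or bounding their arities. If it is contained in none of IND+IA, FD+UIND and UFD+UIND+IA, then its finite containment problem is undecidable.*

*Proof.* Such a class contains UFD+2IND or 2FD+UIA. ∎

Of the three remaining classes, FD+UIND is the subject of [1], and the other two are covered by Theorem 16.

## 7. Conclusion and Outlook

For UFD+UIND+IA, and for tame sets in general, reversing cycles is the only effect of finiteness that a containment statement can observe. For UFD+UIND+IA, finite containment has the same complexity as containment without constraints. Admitting binary FDs, or binary INDs without the tameness condition, makes it undecidable.

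Two questions remain. First, we use Theorem 5 as a black box and obtain no explicit upper bound on the size of finite counterexamples. We do not know whether the doubly exponential growth in Example 2 is the worst possible. Second, Theorem 18(2) exploits a cycle in which an IA bounds a column from below by a product while non-unary FDs bound it from above. It would be useful to know whether Theorem 13 extends to non-unary FDs under a condition that excludes such cycles and keeps the chase free of FD violations.
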